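# Limits of out-of-sample error estimation when outliers depend on the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with Gaussian covariates of known covariance and $p\asymp n$, Bellec's estimate of the out-of-sample error of a robust M-estimator can be $n^{-1/2}$-consistent despite a fixed proportion $q$ of contaminated responses. The contamination must be independent of the design. We show that without this independence no estimate is uniformly consistent, and we determine the accuracy that remains possible. We assume $N(0,\sigma^2)$ inlier noise, a bounded signal, $q\le1/3$, a Lipschitz loss and a strongly convex penalty minimized at zero.

If each outlier may depend on its own covariate vector and $p/n\ge C_0q^2$ for an absolute constant $C_0$, the critical error level is exactly $\sigma^2q^2/(2(1-2q))$. Any larger error can be guaranteed with probability tending to one, and no smaller one can. When $q$ varies with $n$, the minimax rate over a large enough ball of signals is $n^{-1/2}+q/\sqrt{\log(e+nq^2)}+q^2$, whereas Bellec's estimate can err by order $q$. If the outliers keep their random positions but may depend on the whole sample, the optimal error for the zero estimator is of order $q$ when $q\ge n^{-1/2}$, and Bellec's estimate attains it.

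*Keywords:* M-estimators, loss estimation, Huber contamination, minimax lower bounds.

## 1. Introduction

We observe $(X,y)$ from the linear model $y=X\beta+\varepsilon$, where the rows $x_1,\dots,x_n\in\mathbb R^p$ of $X$ are iid $N(0,\Sigma)$. The regression vector is estimated by

$$\hat\beta=\arg\min_{b\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\rho(y_i-x_i^\top b)+g(b),\tag{1.1}$$

with convex loss $\rho$ and convex penalty $g$. Our target is the out-of-sample error $R=\|\Sigma^{1/2}(\hat\beta-\beta)\|^2$. Bellec [1] proposed the estimate

$$\hat R=\frac{\|\hat\psi\|^2(2\,\mathsf{df}-p)+\|\Sigma^{-1/2}X^\top\hat\psi\|^2}{\operatorname{Tr}[V]^2},\tag{1.2}$$

where $\psi=\rho'$, $\hat\psi=\psi(y-X\hat\beta)$, $V=\partial\hat\psi/\partial y$ and $\mathsf{df}=\operatorname{Tr}[\partial(X\hat\beta)/\partial y]$. Suppose that $p/n$ is bounded, $\psi$ is 1-Lipschitz, $g$ is strongly convex, and $\varepsilon$ is continuous and independent of $X$. Theorem 2.1 of [1] then gives

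$$(\operatorname{Tr}[V]/n)^2\,|\hat R-R|=O_P(n^{-1/2})\,(R+\|\hat\psi\|^2/n).\tag{1.3}$$

No moment of the noise is needed. In particular, if $\psi$ is bounded and $\operatorname{Tr}[V]\gtrsim n$, a fixed proportion $q$ of gross outliers does not affect the rate.

Robust estimators themselves tolerate outliers that depend on the design [9]. This paper asks whether their error can still be estimated in that case, by (1.2) or by any other statistic.

The later work [2, 3, 4] assumes independent noise or a single-index response, so it does not answer this question. Estimation of the loss or of the signal strength is studied without contamination in [6, 13, 14, 20]. The closest work is by Diakonikolas, Gao, Kane, Pensia and Xie [11]. They let the law of an outlier depend on its covariate vector, find the optimal rate for estimating $\beta$, and give evidence of a computational barrier. When $p\asymp n$, the error for $\beta$ is of order one even if $q=0$, so rates for $\beta$ do not determine how well $R$ can be estimated.

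**Contributions.** The inlier noise is $N(0,\sigma^2)$, the outliers occupy random positions, and $q\le1/3$. The signal is bounded, $\rho$ is Lipschitz, and $g$ is strongly convex and minimized at zero.

1. Let each outlier depend on its own covariate vector, and let $p/n\ge C_0q^2$. Then the threshold for the error that can be guaranteed with probability tending to one is
$$\frac{\sigma^2q^2}{2(1-2q)}$$
(Theorem 2.1). It does not depend on the loss, the penalty or the value of $p/n$. The lower bound holds for every $\hat\beta$ that is bounded in probability.

2. In the same model, with $p\asymp n$ and a large enough ball of signals, we find the minimax rate for all $q\in[0,1/3]$ (Theorem 2.2). The rate $n^{-1/2}$ survives if and only if $q=O(n^{-1/2})$. The estimate (1.2) is not optimal: its error can be of order $q$ instead of $q^2$ (Proposition 2.3).

3. Let the outliers depend on the whole sample, with $p\asymp n$ and $q\ge n^{-1/2}$. Then an error of order $q$ is unavoidable for every $\hat\beta$ of small enough norm. For $\hat\beta=0$, the estimate (1.2) attains this order (Theorem 3.1).

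A separation between oblivious and adaptive adversaries is known for Gaussian mean testing [7]. In the separation found here, the covariates are clean and neither adversary chooses which responses are replaced.

**Organization.** Section 2 states the results for covariate-dependent outliers and derives them from three propositions. Section 3 treats outliers that depend on the whole sample. Sections 4, 5 and 6 prove the three propositions.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $I\{\cdot\}$ for indicators, and $[n]=\{1,\dots,n\}$. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $\gamma_0,\gamma,\kappa,\mu,B$ introduced below, unless stated otherwise.

## 2. Main result

### 2.1. Assumptions

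We take $\Sigma$ to be invertible and $(\Sigma,\sigma,q)$ to be known. Replacing $(X,y,\beta)$ by $(X\Sigma^{-1/2},y/\sigma,\Sigma^{1/2}\beta/\sigma)$, we assume from now on that $\Sigma=I_p$ and $\sigma=1$. Errors in the original units are obtained by multiplying by $\sigma^2$.

**Assumption A (Probability distribution).** We have $p\le\gamma n$, $q\le1/3$ and $\|\beta\|\le B$ for a known constant $B\ge1$. The variables $x_i\sim N(0,I_p)$, $z_i\sim N(0,1)$ and $o_i\sim\mathrm{Bernoulli}(q)$, $i\in[n]$, are independent. If $o_i=0$, then $y_i=y_i^*:=x_i^\top\beta+z_i$.

The responses indexed by $O=\{i:o_i=1\}$ are generated in one of three ways, which define models $\mathcal P_0\subset\mathcal P_1\subset\mathcal P_2$.

- In $\mathcal P_0$, the variables $y_i-x_i^\top\beta$ are iid from an arbitrary law, independently of $(X,z,O)$. This is the contamination model of [1].
- In $\mathcal P_1$, each $y_i$ is drawn independently from an arbitrary kernel $Q(\cdot\mid x_i)$, as in [11].
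- In $\mathcal P_2$, the vector $(y_i)_{i\in O}$ is an arbitrary randomized function of $(X,O,(y_i)_{i\notin O})$.

A law with iid observations and standard normal covariates belongs to $\mathcal P_1$ with parameter $\beta$ exactly when

$$\mathrm{Law}(y_i\mid x_i)\ \ge\ (1-q)\,N(x_i^\top\beta,1)\quad\text{as measures.}\tag{2.1}$$

In particular, $\mathcal P_1$ grows with $q$.

**Assumption B (Loss and penalty).** The estimator is (1.1). The loss is convex and differentiable with $|\psi|\le\kappa$. The penalty is $\mu$-strongly convex, with $\mu>0$, and is minimized at $0$.

This covers the Huber loss with a Ridge or Elastic-Net penalty. The event

$$\Omega=\{\|X\|_{op}\le(2+\sqrt\gamma)\sqrt n\}$$

has probability at least $1-e^{-n/2}$ [10, Theorem II.13]. Adding an $L$-Lipschitz convex function to a $\mu$-strongly convex one moves its minimizer by at most $L/\mu$. Hence, for all $y$,

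$$\|\hat\beta\|\le B_1:=\kappa(2+\sqrt\gamma)/\mu\quad\text{on }\Omega.\tag{2.2}$$

For a given procedure $\hat\beta$ and a model $\mathcal P$, define

$$\mathsf M_n(\mathcal P,r)=\inf_{\tilde R}\ \sup_{P\in\mathcal P}\ P(|\tilde R-R|>r),$$

where the infimum is over all statistics $\tilde R=\tilde R(X,y)$.

### 2.2. Main result

Set

$$b_*=\frac q{\sqrt{1-2q}},\qquad r_*=\frac{b_*^2}2=\frac{q^2}{2(1-2q)}.$$

**Theorem 2.1.** *There is an absolute constant $C_0$ such that the following holds under Assumption A, for fixed $q\in(0,1/3]$.*

*(i) Let $p\ge C_0q^2n$. Let $\hat\beta$ be any estimator with $\|\hat\beta\|=O_P(1)$ uniformly over $\mathcal P_0$. Then $\liminf_n\mathsf M_n(\mathcal P_1,r)\ge1/4$ for every $r<r_*$.*

*(ii) Under Assumption B, $\lim_n\mathsf M_n(\mathcal P_1,r)=0$ for every $r>r_*$.*

By (2.2), part (i) applies to all the estimators of part (ii). Its proof also shows that any estimate that is consistent on $\mathcal P_0$ underestimates $R$ by $2r_*+o_P(1)$ under a mixture of laws in $\mathcal P_1$. The estimate built for (ii) converges slowly and serves only to identify the threshold. We do not determine the threshold when $p<C_0q^2n$ or $q>1/3$.

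### 2.3. A vanishing proportion of outliers

Now let $q\in[0,1/3]$ depend on $n$, and put

$$\eta_n=\frac1{\sqrt n}+\frac q{\sqrt{\log(e+nq^2)}}.$$

**Theorem 2.2.** *Let Assumptions A and B hold.*

*(i) If $p\ge\gamma_0n$ for a constant $\gamma_0>0$ and $B\ge B_1+2$, then $\mathsf M_n(\mathcal P_1,c(\eta_n+q^2))\ge1/4$ for all large $n$.*

*(ii) There is a statistic $\tilde R$ with $E[I\{\Omega\}|\tilde R-R|]\le C(\eta_n+q^2)$ for every $P\in\mathcal P_1$.*

### 2.4. How large is the error of $\hat R$?

Take the Huber loss, for which $\psi(t)=\max(-1,\min(t,1))$, and the penalty $g(b)=(3+\sqrt\gamma)\|b\|_1+\mu\|b\|^2/2$. On $\Omega$, the KKT conditions give $\hat\beta=0$ for all $y$. Then $R=\|\beta\|^2$ is the signal strength, and (1.2) becomes

$$\hat R_0=\frac{\psi(y)^\top(XX^\top-pI_n)\psi(y)}{\big(\sum_iI\{|y_i|\le1\}\big)^2}.\tag{2.3}$$

**Proposition 2.3.** *For fixed $q\in(0,1/3]$, there are laws in $\mathcal P_1$ under which $\hat R_0-\|\beta\|^2$ converges in probability to a constant larger than $q$.*

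*Proof.* Take $\beta=e_1$, the first basis vector. Let an outlier equal $\operatorname{sign}(x_{i1})$ times a uniform variable on $[2,3]$. The last $p-1$ columns of $X$ are independent of $y$. The numerator of (2.3) is therefore

$$\Big(\sum_ix_{i1}\psi(y_i)\Big)^2+\|\psi(y)\|^2(\chi^2_{p-1}-p),$$

and its second term is $O_P(n^{3/2})$. Let $a=P(|y_i^*|\le1)$. Stein's formula gives $E[x_{i1}\psi(y_i)]=(1-q)a+q\sqrt{2/\pi}$, while $P(|y_i|\le1)=(1-q)a$. So $\hat R_0$ converges to $\big(1+q\sqrt{2/\pi}/((1-q)a)\big)^2>1+q$. ∎

### 2.5. Proof ingredients

For every vector $m$,

$$R=\|\hat\beta\|^2-2\hat\beta^\top\beta+2m^\top\beta-\|m\|^2+\|m-\beta\|^2.\tag{2.4}$$

We will choose $m$ so that all terms but the last can be estimated consistently, and the last is at most about $b_*^2$. The first proposition shows that a component of $\beta$ of norm $b_*$ can indeed be hidden.

**Proposition 2.4.** *There is an absolute constant $C_0$ with the following property. Let $0<q\le1/3$ and $p\ge C_0\max(1,q^2n)$. There exist $P_0\in\mathcal P_0$ with $\beta=0$ and, for each unit vector $u$, a law $P_u\in\mathcal P_1$ with $\beta=b_*u$, such that the following holds. If $\bar P$ is the joint law of a uniform $u$ and of $(X,y)\sim P_u$, then*

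*(a) $\bar P(A)\le\sqrt{2P_0(A)}$ for every event $A$ determined by $(X,y)$;*

*(b) $\bar E[(\hat u^\top u)^2]\le2p^{-1/2}$ for every statistic $\hat u$ with $\|\hat u\|\le1$.*

The second proposition estimates a linear functional of $\beta$, in a direction that may depend on the data in a stable way.

**Proposition 2.5.** *For each $J\subset[n]$, let $u_J\in\mathbb R^p$ be a function of $(x_i,y_i)_{i\in J}$. Assume that $\|u_J\|\le A$ and $\|u_J-u_{J\setminus\{i\}}\|\le A/\sqrt n$ for all $J$ and $i$. Then there is a statistic $\hat\theta$ such that*
$$E|\hat\theta-u_{[n]}^\top\beta|\le C(A,B)\,\eta_n\quad\text{for all }P\in\mathcal P_1.$$

Call a sequence of random vectors $\zeta=\zeta_n$ *diffuse* if $\|\zeta\|=O_P(1)$ and $a_n^\top\zeta=o_P(1)$ for every bounded deterministic sequence of vectors $a_n$. The second condition is equivalent to $\sup_{\|a\|\le1}E\min(1,|a^\top\zeta|)\to0$. It follows that $\zeta^\top\zeta'=o_P(1)$ whenever $\zeta'$ is independent of $\zeta$ and $\|\zeta'\|=O_P(1)$.

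**Proposition 2.6.** *Fix $q\in(0,1/3]$ and $\delta>0$. For each $P\in\mathcal P_1$ there is a deterministic vector $m$, depending on $P$ only through the law of one observation, with $\|m-\beta\|^2\le b_*^2+\delta$. Moreover, there is a statistic $\hat m$ such that $\hat m-m$ is diffuse along every sequence of laws in $\mathcal P_1$ with $p=O(n)$.*

We also use the probability density

$$f(t)\propto\exp\Big(-\frac{(|t|-q/2)_+^2}{2(1+q)}\Big).$$

The right-hand side divided by $\sqrt{2\pi}$ dominates the $N(a,s^2)$ density when $|a|\le q/2$ and $1\le s^2\le1+q$. Its integral is then $q/\sqrt{2\pi}+\sqrt{1+q}\le1/(1-q)$. Hence

$$f\ge(1-q)\,N(a,s^2)\qquad\text{whenever }|a|\le q/2,\quad1\le s^2\le1+q.\tag{2.5}$$

Differentiating shows that the Fisher information $\int(f')^2/f$ is at most $1$.

### 2.6. Proof of the main results

**Proof of Theorem 2.1(i).** For later use we let $q$ depend on $n$. We assume only that Proposition 2.4 applies and that $\|\hat\beta\|=o_P(b_*p^{1/4})$ under $P_0$. By (a), this bound also holds under $\bar P$. By (b), $\hat\beta^\top u=o_P(b_*)$ under $\bar P$. Thus

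$$R=\|\hat\beta\|^2\ \text{ under }P_0,\qquad R=\|\hat\beta\|^2+b_*^2(1+o_P(1))\ \text{ under }\bar P.\tag{2.6}$$

Let $r=(1-\delta)r_*$ with $\delta\in(0,1)$ fixed, and let $A=\{|\tilde R-\|\hat\beta\|^2|>r\}$. If $P_0(A)\ge1/4$, we are done. Otherwise $\bar P(A)\le2^{-1/2}$, and (2.6) gives

$$\bar P(|\tilde R-R|>r)\ge1-2^{-1/2}-o(1)>1/4.$$

The $o(1)$ term does not depend on $\tilde R$, and some $P_u$ satisfies the same inequality. The remark following the theorem is a consequence of (a) and (2.6). ∎

**Proof of Theorem 2.2(i).** Let $\delta\in(0,1]$ and $T\ge0$ satisfy $\delta T\le q/2$. Put $\beta_0=(B_1+1)e_1$ and $\beta_1=\beta_0+\delta e_1$. We use a two-point argument of the kind that is standard in Huber's model [8].

Under $P$, let $y_i-x_i^\top\beta_0$ have density $f$, independently of $x_i$. Under $P'$, let its conditional density be $f$ if $|x_{i1}|\le T$ and $f(\cdot-\delta x_{i1})$ otherwise. By (2.1) and (2.5), $P\in\mathcal P_0$ with parameter $\beta_0$ and $P'\in\mathcal P_1$ with parameter $\beta_1$.

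The bound on the Fisher information gives $\int(\sqrt{f(\cdot-a)}-\sqrt f)^2\le a^2/4$. By subadditivity of the squared Hellinger distance,

$$\mathrm{TV}(P,P')^2\le\frac{n\delta^2}4E\big[x_{11}^2I\{|x_{11}|>T\}\big]\le\frac{n\delta^2}4\min\big(1,\sqrt3\,e^{-T^2/4}\big).$$

This is at most $1/100$ for each of the two choices

$$T=0,\ \ \delta=\frac1{5\sqrt n},\qquad\text{and}\qquad T=4\sqrt{\log(e+nq^2)},\ \ \delta=\frac q{2T}.$$

On $\Omega$, (2.2) gives $\|\hat\beta-\beta_1\|^2-\|\hat\beta-\beta_0\|^2\ge2\delta$. So the probabilities of $\{|\tilde R-R|>\delta/2\}$ under $P$ and $P'$ sum to at least $9/10-e^{-n/2}$. This proves the lower bound $c\eta_n$.

If $q\le n^{-1/8}$, then $q^2\le C\eta_n$ and the proof is complete. Otherwise put $q'=\min(q,\sqrt{\gamma_0/C_0})\ge cq$, and restrict to the submodel with proportion $q'$. Since $q'p^{1/4}\to\infty$, the previous proof applies and gives the lower bound $cq^2$. ∎

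**Two uses of Proposition 2.5.** First, for $J\subset[n]$, solve (1.1) keeping only the terms $i\in J$ with $\|x_i\|\le(2+\sqrt\gamma)\sqrt n$, still with the factor $1/n$. Let $u_J$ be the projection of the solution onto the ball of radius $B_1$. The argument for (2.2) gives $\|u_J-u_{J\setminus\{i\}}\|\le B_1/\sqrt n$, and $u_{[n]}=\hat\beta$ on $\Omega$. We obtain a statistic $\hat\theta$ with

$$E\big[I\{\Omega\}\,|\hat\theta-\hat\beta^\top\beta|\big]\le C\eta_n.\tag{2.7}$$

Second, split the sample into three parts of size $\lfloor n/3\rfloor$, and let $\hat m$ be a function of the first part. Conditionally on $\hat m$, apply the proposition to the third part with the constant vector $\hat m/\|\hat m\|$. After rescaling, we obtain a statistic $\hat\theta_{\hat m}$ with

$$E\big[\,|\hat\theta_{\hat m}-\hat m^\top\beta|\ \big|\ \hat m\big]\le C\|\hat m\|\,\eta_n.\tag{2.8}$$

**Proof of Theorem 2.1(ii).** Fix $0<\delta<r-r_*$. Compute the statistic of Proposition 2.6 on the first and second parts of the sample, and call the results $\hat m$ and $\hat m'$. Along any sequence of laws in $\mathcal P_1$, diffuseness gives

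$$\hat m^\top\hat m'=\|m\|^2+o_P(1),\qquad\hat m^\top\beta=m^\top\beta+o_P(1).$$

Define

$$\tilde R=\|\hat\beta\|^2-2\hat\theta+2\hat\theta_{\hat m}-\hat m^\top\hat m'+r_*.$$

Since $\eta_n\to0$, (2.4), (2.7) and (2.8) give $\tilde R-R=r_*-\|m-\beta\|^2+o_P(1)$. Hence $|\tilde R-R|\le r_*+\delta+o_P(1)$. The sequence of laws was arbitrary, so the conclusion is uniform over $\mathcal P_1$. ∎

**Proof of Theorem 2.2(ii).** By (2.7), it suffices to estimate $S=\|\beta\|^2$. Here we take $m=E[x_i\operatorname{sign}(y_i)]$. Separating inliers from outliers gives

$$\|m-a\beta\|\le q,\qquad a=(1-q)\sqrt{2/\pi}\,(1+S)^{-1/2}\in[a_0,1],$$

where $a_0>0$ depends only on $B$. Put $U_1=\|m\|^2$ and $U_2=m^\top\beta$. If $m\ne0$, then $S-U_2^2/U_1$ is the squared distance from $\beta$ to the line spanned by $m$. Therefore

$$0\le S-U_2^2/U_1\le q^2/a_0^2.\tag{2.9}$$

Let $\hat m$ and $\hat m'$ be the averages of $x_i\operatorname{sign}(y_i)$ over the first two parts of the sample. Set $\hat U_1=\hat m^\top\hat m'$ and $\hat U_2=\hat\theta_{\hat m}$. Both averages have mean $m$ and covariance at most $CI_p/n$. Thus $\operatorname{Var}(\hat U_1)\le C(1/n+p/n^2)$, $\operatorname{Var}(\hat m^\top\beta)\le C/n$ and $E\|\hat m\|\le C$. With (2.8), this shows that

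$$\Delta:=q^2+|\hat U_1-U_1|+|\hat U_2-U_2|\quad\text{satisfies}\quad E\Delta\le C(\eta_n+q^2).$$

Let $\hat S=\min(\hat U_2^2/\hat U_1,\ 8\hat U_1/a_0^2)$ if $\hat U_1>0$, and $\hat S=0$ otherwise. We check that $|\hat S-S|\le C\Delta$.

- If $S\le8\Delta/a_0^2$, then $\hat U_1\le2S+2\Delta$. So both $S$ and $\hat S$ lie in $[0,C\Delta]$.
- If $S>8\Delta/a_0^2$, then $a_0^2S/4\le U_1\le4S$, $\hat U_1\ge a_0^2S/8$ and $|U_2|+|\hat U_2|\le5S$. Hence $|\hat U_2^2/\hat U_1-U_2^2/U_1|\le C\Delta$. The second entry of the minimum is at least $S$, so (2.9) gives the claim.

The statistic $\tilde R=\|\hat\beta\|^2-2\hat\theta+\hat S$ has the required accuracy. ∎

## 3. Outliers that depend on the whole sample

The order $q^2$ in Theorem 2.1 relies on the independence of the observations. It is lost in $\mathcal P_2$, although the positions of the outliers are still random.

**Theorem 3.1.** *Let Assumption A hold, with $p\ge\gamma_0n$ and $q\ge n^{-1/2}$.*

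*(i) There is $c>0$ such that, for every estimator with $\|\hat\beta\|\le c$ on $\Omega$, we have $\mathsf M_n(\mathcal P_2,cq)\ge1/4$ for all large $n$.*

*(ii) The estimate (2.3) satisfies $\hat R_0-\|\beta\|^2=O_P(q)$ uniformly over $\mathcal P_2$.*

By (2.2), part (i) covers all estimators of Assumption B with $\mu/\kappa$ large enough. The two parts match for $\hat\beta=0$.

The lower bound couples two samples one response at a time, in the spirit of Marton [16]. A step succeeds if the predictive mean of the next response is at most $q/2$ in absolute value. In a fixed order, these means have Gaussian tails, which would cost a factor $\sqrt{\log n}$. We avoid this loss by always treating the largest mean first.

Draw $\beta\sim N(0,\nu I_p/p)$, with $\nu>0$, and reveal $X$. Then visit the indices in an order $i_1,\dots,i_n$. Visiting $i$ reveals $o_i$, and also $y_i^*$ if $o_i=0$. After $t$ visits, the posterior law of $\beta$ is $N(M_t,\Gamma_t)$, with $M_0=0$ and $\Gamma_t\preceq\nu I_p/p$. We choose $i_{t+1}$ as the unvisited index that maximizes $|x_i^\top M_t|$, taking the smallest index in case of a tie. Put $a_t=|x_{i_{t+1}}^\top M_t|$.

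**Lemma 3.2.** *If $p\ge\gamma_0n$, then $E\|M_n\|\le C\nu$ and $E\max_{0\le t<n}a_t\le C\nu$.*

*Proof.* Write $i=i_{t+1}$. The Gaussian update is

$$M_{t+1}-M_t=(1-o_i)\,Z_t\,\frac{\Gamma_tx_i}{(1+x_i^\top\Gamma_tx_i)^{1/2}},$$

where $Z_t$ is standard normal given the past and $o_i$. The norm of this martingale increment is at most $|Z_t|\,\nu\max_l\|x_l\|/p$, which is at most $C\nu/\sqrt n$ in $L^{12}$. Burkholder's inequality in Hilbert space gives

$$E\|M_t-M_s\|^{12}\le C\nu^{12}(|t-s|/n)^6.\tag{3.1}$$

This proves the first claim.

Let $(M_t^{(i)})_{0\le t<n}$ be obtained by running the same procedure without observation $i$. This process is independent of $x_i$ and satisfies (3.1). Deleting a candidate that is not selected does not change the selection. Hence $M_t=M_t^{(i)}$ as long as $i$ is unvisited after $t$ steps.

Since $x_i$ is standard normal, the real process $x_i^\top M_t^{(i)}$ also satisfies (3.1). We apply Kolmogorov's criterion [18, Theorem I.2.1] to its linear interpolation. By that criterion, if a continuous process on $[0,1]$ satisfies $E|Y_t-Y_s|^{12}\le K|t-s|^6$, then its Hölder constant of exponent $1/3$ has twelfth moment at most $CK$. So there are variables $H_i$ with $EH_i^{12}\le C\nu^{12}$ and

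$$|x_i^\top(M_t^{(i)}-M_s^{(i)})|\le H_i\,(|t-s|/n)^{1/3}\quad\text{for all }s,t.$$

Let $H=(n^{-1}\sum_iH_i^{12})^{1/12}$, so that $EH\le C\nu$.

We conclude with a level-set iteration of De Giorgi type. For $h\ge0$, let $N(h)=\#\{t:a_t>h\}$. Suppose that $a_t>h+\Delta$ with $\Delta>0$, and write $i=i_{t+1}$. Let $s<t$ be the last time with $a_s\le h$, which exists because $a_0=0$. Then $t-s\le N(h)$. Since $i$ was a candidate at time $s$, we have $|x_i^\top M_s|\le a_s\le h$. It follows that $\Delta<H_i(N(h)/n)^{1/3}$.

Distinct times $t$ give distinct indices $i$. Counting these indices gives

$$N(h+\Delta)\le nH^{12}\Delta^{-12}(N(h)/n)^4.$$

For $\Delta=2H(N(h)/n)^{1/4}$, the right-hand side equals $2^{-12}N(h)$. Start from $h=0$ and repeat this step until $N=0$. The $j$-th increment, for $j\ge0$, is at most $2H\,8^{-j}$. Therefore $\max_ta_t\le3H$. ∎

**Proof of Theorem 3.1(i).** Let $\nu=c_1q$ with $c_1\le1/2$. Given the first $t$ visits, the clean response of $i=i_{t+1}$ has law $G_t=N(x_i^\top M_t,\,1+x_i^\top\Gamma_tx_i)$. Call the step *good* if $a_t\le q/2$ and $\|x_i\|^2\le2p$. At a good step, (2.5) gives $f\ge(1-q)G_t$.

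When $o_i=1$, the adversary draws $y_i$ from $(f-(1-q)G_t)/q$ if the step is good, and sets $y_i=0$ otherwise. This rule is allowed in $\mathcal P_2$. Its draws change neither the posterior nor the order. Let $\bar P$ be the joint law of $\beta$ and the data. By Lemma 3.2 and the chi-square tail bound, if $c_1$ is small and $n$ is large, all steps are good with probability at least $9/10$.

Define $y_i'=y_i$ at good steps, and let $y_i'$ be a fresh draw from $f$ at the other steps. Given the past, the next index is determined and its value $y_i'$ has density $f$. For bounded functions $\varphi_i$, the product

$$\prod_{i\text{ visited}}\varphi_i(y_i')\prod_{i\text{ unvisited}}\int\varphi_if$$

is therefore a martingale. So the $y_i'$ are iid with density $f$ and independent of $X$. By (2.5), the law $P_0$ of $(X,y')$ belongs to $\mathcal P_0$ with $\beta=0$. It is within $1/10$ in total variation of the law of $(X,y)$ under $\bar P$.

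Under $P_0$ we have $R=\|\hat\beta\|^2$. Under $\bar P$ we have $R-\|\hat\beta\|^2=\|\beta\|^2-2\hat\beta^\top\beta$, and $\|\beta\|^2/\nu\to1$ in probability. Given all the visits and the data, $\beta-M_n\sim N(0,\Gamma_n)$. Hence

$$\bar E\big[I\{\Omega\}|\hat\beta^\top\beta|\big]\le c\big(\bar E\|M_n\|+\sqrt{\nu/p}\big)\le cC\nu$$

for large $n$, where we used $q\ge n^{-1/2}$. If $c$ is small, then with $\bar P$-probability at least $9/10$ we have both $\|\beta\|\le B$ and $R-\|\hat\beta\|^2\ge\nu/2$.

Suppose that $P_0(|\tilde R-R|>\nu/5)<1/4$. The bounds above give

$$\bar P\big(\|\beta\|\le B,\ |\tilde R-R|>\nu/5\big)\ge1-\tfrac14-\tfrac1{10}-\tfrac1{10}>\tfrac14.$$

So the error probability exceeds $1/4$ for some fixed $\beta$ in the ball. Taking $c\le c_1/5$ completes the proof. ∎

**Proof of Theorem 3.1(ii).** By (1.3), the statistic (2.3) computed from $y^*$ equals $\|\beta\|^2+O_P(n^{-1/2})$. We compare it with the statistic computed from $y$.

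Put $W=XX^\top-pI_n$, so that $\|W\|_{op}\le Cn$ on $\Omega$. The vector $\psi(y)-\psi(y^*)$ is supported on $O$ and has norm at most $2|O|^{1/2}$. The two numerators therefore differ by at most

$$4|O|^{1/2}\|(W\psi(y^*))_O\|+4|O|\,\|W\|_{op}.$$

Since $O$ is independent of $(X,y^*)$, we have $E[I\{\Omega\}\|(W\psi(y^*))_O\|^2]\le Cqn^3$. The difference is thus $O_P(qn^2)$. Each numerator is at most $Cn^2$ in absolute value on $\Omega$.

The two sums in the denominators differ by at most $|O|=O_P(qn)$. Both are at least $\sum_{i\notin O}I\{|y_i^*|\le1\}$, which exceeds $cn$ with probability tending to one. The two statistics therefore differ by $O_P(q)$. ∎

## 4. A hidden direction

This section proves Proposition 2.4. Matching moments along a hidden direction is used for computational lower bounds in robust regression in [11, 12]. The second moment method for single-index models with $p\asymp n$ is used in [17]. Here we need a kernel that works at the extremal norm $b_*$, and whose marginal remains in $\mathcal P_0$ with the same inlier variance. All constants in this section are absolute.

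**The kernel.** Put $\alpha=q/(1-q)\le1/2$ and $s=(1+b_*^2)^{1/2}$. Then $b_*/s=\alpha$ and $s^{-2}=1-\alpha^2$. Write $\xi=x^\top u$ and $v=y/s$. When $\beta=b_*u$, an inlier has conditional density $k_0(v\mid\xi)$, that of $N(\alpha\xi,1-\alpha^2)$. It satisfies

$$E[k_0(v\mid\xi)]=\phi(v),\qquad E[\xi\,k_0(v\mid\xi)]=\alpha v\phi(v).$$

Outliers placed at $v=-\xi$ would cancel the second expression exactly. That kernel is singular, so we spread it over dyadic blocks.

Partition $\mathbb R\setminus\{0\}$ into the blocks $\pm(1,\infty)$ and $\pm(2^{-j},2^{1-j}]$, $j\ge1$. For a block $J$, let $\pi_J=\int_J\phi$ and $w_J=\int_J|v|\phi(v)\,dv$. Give the outliers the conditional density

$$k_1(v\mid\xi)=\frac{|v|\phi(v)}{w_J}\,I\{-v\in J\}\qquad\text{for }\xi\in J.$$

Then $E[\xi\,k_1(v\mid\xi)]=-v\phi(v)$. The mixture $k=(1-q)k_0+qk_1$ defines $P_u\in\mathcal P_1$. Since $(1-q)\alpha=q$,

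$$E[\xi\,k(v\mid\xi)]=0\quad\text{for all }v.\tag{4.1}$$

**The null law.** Under $P_0$, let $v$ be independent of $x$, with density $\bar k(v)=E[k(v\mid\xi)]$. To show that $P_0\in\mathcal P_0$ with $\beta=0$, we must check that

$$\bar k(v)\ge(1-q)\,s\phi(sv)=(1-q)\,s\,e^{-b_*^2v^2/2}\phi(v).$$

For $|v|>1$, this follows from $\bar k\ge(1-q)\phi$ and $s\le e^{b_*^2/2}$. For $0<|v|\le1$, the block $J$ containing $-v$ satisfies $w_J\le2|v|\pi_J$. So $E[k_1(v\mid\xi)]\ge\phi(v)/2$, and $\bar k(v)\ge(1-q)(1+\alpha/2)\phi(v)$. This suffices because $s\le1+b_*^2/2$ and $b_*^2=\alpha^2/(1-\alpha^2)\le\alpha$.

**Correlation of likelihood ratios.** Let $L_u=dP_u/dP_0$. Then $E_0[L_uL_{u'}]=K(u^\top u')^n$, where

$$K(t)=\int\frac{E[k(v\mid\xi)\,k(v\mid\xi')]}{\bar k(v)}\,dv$$

and $\xi,\xi'$ are standard normal with correlation $t$. We claim that

$$K(t)\le(1-t^2)^{-C_1q^2}\qquad\text{for }|t|<1.\tag{4.2}$$

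Expand $k(v\mid\cdot)$ in the orthonormal Hermite polynomials $h_j$. The $j$-th coefficient is $(1-q)\alpha^jh_j(v)\phi(v)+qc_j(v)$, where $c_j(v)=E[h_j(\xi)k_1(v\mid\xi)]$. It equals $\bar k(v)$ for $j=0$ and vanishes for $j=1$ by (4.1). Put $\lambda_j=\int c_j^2/\phi$. Mehler's formula and $\bar k\ge(1-q)\phi$ give

$$K(t)\le1+\sum_{j\ge2}\big(2\alpha^{2j}+3q^2\lambda_j\big)|t|^j.\tag{4.3}$$

Every block satisfies $\pi_J\int_Jv^2\phi(v)\,dv\le4w_J^2$. On a bounded block, this holds because $|v|$ varies by a factor of at most 2. On $\pm(1,\infty)$, it follows from $w_J=\phi(1)$, $\pi_J\le w_J$ and $\int_Jv^2\phi=w_J+\pi_J$.

Let $\ell(t)=-\log(1-t^2)$, so that $\ell(t)\ge t^2$. For $0\le t<1$, Mehler's formula applied to $k_1$ gives

$$\begin{aligned}
\sum_{j\ge0}\lambda_jt^j&=\sum_JP(\xi\in J,\ \xi'\in J)\,\frac{\int_Jv^2\phi}{w_J^2}\le4\sum_JP(\xi'\in J\mid\xi\in J)\\
&\le8+8\sum_{j\ge1}\min\Big(1,\frac{2^{-j}}{\sqrt{1-t^2}}\Big)\le C(1+\ell(t)).
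\end{aligned}$$

Here we used that the conditional density of $\xi'$ is at most $(1-t^2)^{-1/2}$.

For $|t|\ge1/2$, this bound is at most $C\ell(t)$. For $|t|\le1/2$, we have $\sum_{j\ge2}\lambda_j|t|^j\le4t^2\sum_j\lambda_j2^{-j}\le C\ell(t)$. Also $\sum_{j\ge2}\alpha^{2j}|t|^j\le Cq^2t^2$. So (4.3) yields $K(t)\le1+C_1q^2\ell(t)$, which implies (4.2).

**Conclusion.** For independent uniform $u,u'$, put $t=u^\top u'$. Then $t^2$ has the $\mathrm{Beta}(\frac12,\frac{p-1}2)$ law. If $C_0$ is large, then $C_1q^2n\le(p-1)/4$. Writing $\mathrm B$ for the beta function, we obtain

$$E[K(t)^n]\le\frac{\mathrm B(\frac12,\frac{p-1}4)}{\mathrm B(\frac12,\frac{p-1}2)}\le2,\qquad E[t^2K(t)^n]\le\frac{\mathrm B(\frac32,\frac{p-1}4)}{\mathrm B(\frac12,\frac{p-1}2)}\le\frac4p.$$

Indeed, the first ratio tends to $\sqrt2$ as $p\to\infty$, and the second is $2/(p+1)$ times the first.

The first inequality says that $E_0[(E_uL_u)^2]\le2$, so (a) follows from the Cauchy–Schwarz inequality. For (b),

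$$\bar E[(\hat u^\top u)^2]=E_0\big[\hat u^\top E_u[L_uuu^\top]\,\hat u\big]\le E_0\|E_u[L_uuu^\top]\|_F\le E[t^2K(t)^n]^{1/2}\le\frac2{\sqrt p}.\qquad∎$$

## 5. Linear functionals by exponential tilting

This section proves Proposition 2.5. That clean covariates allow errors smaller than $q$ is shown in [11] for the estimation of $\beta$. We obtain such a gain by reweighting the covariates, which magnifies the signal and leaves the proportion of outliers unchanged.

Let $T^2=\log(e+nq^2)/(6A^2)$ and $\Lambda=2\Phi-1$. Write $u_{-i}=u_{[n]\setminus\{i\}}$ and $\theta=u_{[n]}^\top\beta$. Define

$$w(x,u)=e^{Tx^\top u-T^2\|u\|^2/2},\qquad\Psi(t)=\frac1n\sum_{i=1}^nw(x_i,u_{-i})\,\Lambda(y_i-Tt).$$

The function $\Psi$ is continuous and strictly decreasing, and has a unique zero. Let $\hat\theta$ be the projection of this zero onto $[-AB,AB]$.

**Bias.** Weighting by $w(x,u)$ turns the law of $x$ into $N(Tu,I_p)$. The law of an inlier becomes $N(Tu^\top\beta,1+\|\beta\|^2)$. With $\tau^2=2+\|\beta\|^2$, it follows that

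$$\Big|E[w(x,u)\Lambda(y-Tt)]-(1-q)\Lambda\big(T(u^\top\beta-t)/\tau\big)\Big|\le q.\tag{5.1}$$

**Fluctuations.** We use the classical covariance argument for leave-one-out averages of stable procedures (see [5]). For a function $F$ with $|F|\le1$, let

$$\Delta_i(u)=w(x_i,u)F(y_i)-E[w(x,u)F(y)],\qquad D_F=\frac1n\sum_i\Delta_i(u_{-i}).$$

We have $E[\Delta_i(u_{-i})^2]\le e^{T^2A^2}$. For $i\ne l$, put $u_{-il}=u_{[n]\setminus\{i,l\}}$. Then

$$E[\Delta_i(u_{-i})\Delta_l(u_{-l})]=E\big[(\Delta_i(u_{-i})-\Delta_i(u_{-il}))(\Delta_l(u_{-l})-\Delta_l(u_{-il}))\big],$$

because each of the three additional products vanishes on integrating over observation $i$ or observation $l$.

For $\|u\|\le A$ and a unit vector $a$, a Gaussian integral gives

$$E[(a^\top\nabla_uw(x,u))^2]\le T^2(1+T^2A^2)e^{T^2A^2}.$$

By stability and the Cauchy–Schwarz inequality, each covariance is therefore at most $n^{-1}T^2A^2(1+T^2A^2)e^{T^2A^2}\le e^{3T^2A^2}/n$. Hence $E[D_F^2]\le2e^{3T^2A^2}/n$.

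Let $D(t)$ be $D_F$ for $F=\Lambda(\cdot-Tt)$. The derivative $D'(t)$ is $T$ times a variable of the same form. From $\sup_{|t|\le AB}|D(t)|\le|D(0)|+\int_{-AB}^{AB}|D'|$, we obtain

$$E\sup_{|t|\le AB}|D(t)|\le\frac{CT(e+nq^2)^{1/4}}{\sqrt n}\le C\eta_n,$$

where $C$ depends on $A$ and $B$.

**Conclusion.** We have $|u_{-i}^\top\beta-\theta|\le AB/\sqrt n$, and $\Lambda$ is 1-Lipschitz. Together with (5.1), this gives a variable $\mathcal E\ge0$ with $E\mathcal E\le C\eta_n$ and

$$\sup_{|t|\le AB}\Big|\Psi(t)-(1-q)\Lambda\big(T(\theta-t)/\tau\big)\Big|\le q+\mathcal E.$$

If $\hat\theta<\theta$ then $\Psi(\hat\theta)\le0$, and if $\hat\theta>\theta$ then $\Psi(\hat\theta)\ge0$. In both cases,

$$\Lambda\big(T|\hat\theta-\theta|/\tau\big)\le\frac{q+\mathcal E}{1-q}.$$

When $\mathcal E\le1/6$, the right-hand side is at most $3/4$, so $|\hat\theta-\theta|\le C(q+\mathcal E)/T$. When $\mathcal E>1/6$, we have $|\hat\theta-\theta|\le2AB\le12AB\,\mathcal E$. Taking expectations proves the proposition. ∎

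## 6. Population iterations from a proportional sample

This section proves Proposition 2.6. The vector $m$ is obtained by gradient descent on a smoothed population least absolute deviation risk. With $p\asymp n$, the sample iterates carry errors whose norm is of order one. Such an error acts on a new residual like Gaussian measurement noise. We remove its effect with a corrected score, a device from the measurement error literature [19, 21].

For $L>2$ and $v\ge0$, define

$$\chi_v(r)=\frac2\pi\int_0^L\Big(1-\frac tL\Big)e^{vt^2/2}\,\frac{\sin(tr)}t\,dt.$$

The function $\chi_0$ is odd. Its derivative $2(1-\cos Lr)/(\pi Lr^2)$ is nonnegative and has integral $2$, so $|\chi_0|\le1$. Moreover,

$$\|\chi_v-\chi_{v'}\|_\infty\le L^2e^{L^2\max(v,v')/2}\,|v-v'|.\tag{6.1}$$

### 6.1. The population iterates

Let $m_0=0$ and $m_{k+1}=m_k+E[x\,\chi_0(y-x^\top m_k)]$. Then $\|m_k\|\le k$. Put $d_k=\|m_k-\beta\|$ and $s_k=(1+d_k^2)^{1/2}$. The next step is a maximum bias calculation, of a type familiar in robust regression [15].

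By Stein's formula, the inliers contribute $(1-q)a_k(\beta-m_k)$ to the increment, where

$$a_k=\frac2\pi\int_0^L\Big(1-\frac tL\Big)e^{-s_k^2t^2/2}\,dt,\qquad\Big(1-\frac1L\Big)\frac{\sqrt{2/\pi}}{s_k}\le a_k\le\frac{\sqrt{2/\pi}}{s_k}.$$

The outliers contribute a vector of norm at most $q\sup_{\|a\|=1}E|a^\top x|=q\sqrt{2/\pi}$. Hence $d_{k+1}\le F(d_k)$, where

$$F(d)=d-\sqrt{2/\pi}\,\Big[(1-q)\Big(1-\frac1L\Big)\frac d{\sqrt{1+d^2}}-q\Big].$$

The map $F$ is increasing, so $d_k$ is at most the $k$-th iterate of $F$ started at $B$. These iterates converge to the unique zero $b_L$ of the bracket. As $L\to\infty$, $b_L$ tends to the solution of $d/\sqrt{1+d^2}=q/(1-q)$, which is $b_*$.

We can therefore fix $L$ and $k$, depending only on $(q,B,\delta)$, such that $d_k^2\le b_*^2+\delta$ for all $P\in\mathcal P_1$. We take $m=m_k$.

### 6.2. The sample iterates

We construct by induction on $k$ a statistic $\hat m_k$ such that $\hat m_k-m_k$ is diffuse whenever $p=O(n)$. Start with $\hat m_0=0$.

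For the inductive step, split the sample into three parts of size $N=\lfloor n/3\rfloor$. Compute independent copies $\hat m_k$ and $\hat m_k'$ on the first two parts. Write $\zeta=\hat m_k-m_k$ and $\zeta'=\hat m_k'-m_k$. By diffuseness,

$$\hat v:=\big(\hat m_k^\top(\hat m_k-\hat m_k')\big)_+=\|\zeta\|^2+o_P(1).$$

Summing over the third part, set

$$\hat m_{k+1}=\hat m_k+\frac1N\sum_ix_i\,\chi_{\hat v}(y_i-x_i^\top\hat m_k).$$

The increment has norm at most $N^{-1/2}\|X\|_{op}\|\chi_{\hat v}\|_\infty=O_P(1)$. It remains to show that $a^\top(\hat m_{k+1}-m_{k+1})=o_P(1)$ for deterministic unit vectors $a=a_n$.

Given the first two parts, the projection of the increment on $a$ has variance at most $\|\chi_{\hat v}\|_\infty^2/N=o_P(1)$. By (6.1), replacing $\hat v$ by $\|\zeta\|^2$ changes its conditional mean by $o_P(1)$. Also $a^\top\zeta=o_P(1)$.

Let $(x,y)$ be a new observation and $r=y-x^\top m_k$. We are left with

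$$G(\zeta)=E_{x,y}\Big[(a^\top x)\big(\chi_{\|\zeta\|^2}(r-x^\top\zeta)-\chi_0(r)\big)\Big].$$

Define $U_t=(a^\top x)e^{\mathrm itr}$ and $W_t(\zeta)=e^{-\mathrm itx^\top\zeta+t^2\|\zeta\|^2/2}-1$. The definition of $\chi_v$ gives

$$|G(\zeta)|\le\int_0^L\big|E_{x,y}[U_tW_t(\zeta)]\big|\,\frac{dt}t.$$

We have $E|U_t|^2=1$, and since $x$ is standard normal,

$$E_x\big[W_t(\zeta)\overline{W_t(\zeta')}\big]=e^{t^2\zeta^\top\zeta'}-1.\tag{6.2}$$

Neither identity involves the contamination kernel.

Fix $A>0$ and $t\in(0,L]$. Let $\omega(\zeta)$ be zero if $\|\zeta\|>A$. Otherwise, let it be a complex number of modulus one such that $\omega(\zeta)E_{x,y}[U_tW_t(\zeta)]\ge0$. Fubini's theorem, the Cauchy–Schwarz inequality and (6.2) give

$$\begin{aligned}
E_\zeta\Big[I\{\|\zeta\|\le A\}\,\big|E_{x,y}[U_tW_t(\zeta)]\big|\Big]
&=E_{x,y}\big[U_t\,E_\zeta[\omega(\zeta)W_t(\zeta)]\big]\\
&\le E\Big[|\omega(\zeta)\omega(\zeta')|\,\big|e^{t^2\zeta^\top\zeta'}-1\big|\Big]^{1/2}\\
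&\le t\,e^{L^2A^2/2}\,E\big[\min(A^2,|\zeta^\top\zeta'|)\big]^{1/2}.
\end{aligned}$$

The last expectation tends to zero because $\zeta^\top\zeta'=o_P(1)$. Integrating against $dt/t$ shows that $E[I\{\|\zeta\|\le A\}|G(\zeta)|]\to0$ for every $A$. Since $\|\zeta\|=O_P(1)$, we conclude that $G(\zeta)=o_P(1)$. This completes the induction and proves Proposition 2.6. ∎

## References

[1] P. C. Bellec. Out-of-sample error estimation for M-estimators with convex penalty. *Information and Inference*, 12(4):2782–2817, 2023. arXiv:2008.11840.

[2] P. C. Bellec. Observable adjustments in single-index models for regularized M-estimators with bounded $p/n$. *Annals of Statistics*, 53(2):531–560, 2025.

[3] P. C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877, 2026.

[4] P. C. Bellec and Y. Shen. Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. *COLT*, 2022.

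[5] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

[6] T. T. Cai and Z. Guo. Accuracy assessment for high-dimensional linear regression. *Annals of Statistics*, 46, 2018.

[7] C. Canonne, S. B. Hopkins, J. Li, A. Liu and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *FOCS*, 2023.

[8] M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 46, 2018.

[9] A. Dalalyan and P. Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. *NeurIPS*, 2019.

[10] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[11] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.

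[12] I. Diakonikolas, W. Kong and A. Stewart. Efficient algorithms and lower bounds for robust linear regression. *SODA*, 2019.

[13] L. H. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 101, 2014.

[14] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[15] R. D. Martin, V. J. Yohai and R. H. Zamar. Min-max bias robust regression. *Annals of Statistics*, 17, 1989.

[16] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.

[17] M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Foundations of Computational Mathematics*, 19, 2019.

[18] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[19] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics, Theory and Methods*, 18, 1989.

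[20] N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24, 2018.

[21] H. J. Wang, L. A. Stefanski and Z. Zhu. Corrected-loss estimation for quantile regression with covariate measurement errors. *Biometrika*, 99, 2012.
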